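# A Single Noisy Label Teaches Every Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary classification with one label per example, and show that a slightly imperfect teacher makes every polynomial-size circuit, of any depth, learnable in polynomial time under the uniform distribution. The teacher computes the target with an arbitrary circuit. A random two-layer threshold network, which reads the input and the hidden neurons of the circuit, perturbs its output logit. The size of the perturbation and the probability of a wrong label can both be arbitrarily small inverse polynomials. The learner sees neither the circuit nor the perturbation. It nevertheless recovers all the hidden neurons on most inputs, and returns a predictor that rarely abstains and never errs.

Daniely recently showed that deep circuits are learnable if each example carries more auxiliary labels than the circuit has neurons. The hidden units of our perturbation are his random majorities, and our result shows that none of them has to be observed. We also show, assuming subexponentially secure pseudorandom generators, that a linear perturbation does not suffice and that the fan-in we require of the random units is optimal up to a constant factor.

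## 1 Introduction

A theory of deep learning has to explain why the functions met in practice are learnable, although efficiently computable functions in general are not. If one-way functions exist, some polynomial-size circuits cannot be predicted from uniformly distributed examples [7].

Daniely [3] proposed that the explanation lies in the teacher. In his "brain dump" model the teacher's brain is an arbitrary circuit. The teacher reports many *snippets*, each a majority vote of a few random neurons. With enough snippets the labels form a hierarchy, which a residual network can learn layer by layer. This covers circuits of polynomial depth, but it needs a great deal of supervision. There are more labels than neurons, and every example carries all of them. That paper asks whether a hierarchy can be found inside a single function, and more broadly which generic non-linear projections of a computation make it learnable.

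We show that the auxiliary labels can be removed altogether. It is enough that the snippets have a slight influence on the teacher's mistakes. Let $f^*$ be the function computed by the brain, and let $P$ be the sum of the snippets, scaled to lie in $[-1,1]$. Suppose that each input $\mathbf x$ comes with a single bit $y\in\{\pm1\}$, where

$$\mathbb E[y\mid \mathbf x]=\tanh\big(\beta f^*(\mathbf x)+\rho P(\mathbf x)\big). \tag{1}$$

For $\rho=0$ this is random classification noise, and learning is cryptographically hard. Our main result says that any inverse-polynomial $\rho$ removes the hardness.

> **Main result (informal).** Take any circuit of size $\mathrm{poly}(d)$ on $\{\pm1\}^d$, any $1\le\beta\le O(\log d)$, and any $1/\mathrm{poly}(d)\le\rho\le 1/4$. Let $P$ consist of a suitable polynomial number of random majorities of suitable constant fan-in, each reading the input and one layer of the circuit. With high probability over $P$, the function $f^*$ is learnable in polynomial time from uniform examples labeled by (1).

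The perturbation is drawn independently of the wiring of the circuit, so the teacher is not encoding a description of it. The logistic form of (1) is also inessential. The teacher may respond to $P$ in an unknown way that varies with $\mathbf x$.

The mechanism is as follows. Occasionally a snippet reads $k-1$ input bits and one hidden neuron. When those input bits are tied, the neuron casts the deciding vote. We construct a test that isolates this event from the other snippets and from the unlearned part of the circuit. The test scores any candidate for the neuron, so the circuit can be rebuilt from the bottom up. Two difficulties remain. The candidates depend on the same snippets that are used to test them, and errors must not be amplified over polynomially many layers.

**Related Work.** The closest work is [3], from which we take the brain and its snippets. We additionally let snippets read the input, and Theorem 4.4 shows that this is necessary.

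Several works learn hierarchical targets from a single label. They treat staircase functions [1, 15], deep polynomial networks with decaying contributions from deeper layers [2], tree-structured circuits whose gates correlate with the label [12], and random hierarchy models [14]. These targets have special structure and can be computed in at most logarithmic depth. In smoothed analysis, perturbing a product distribution makes decision trees and DNFs learnable [10], while perturbing the weights of a network leaves depth three hard [4]. We know of no earlier polynomial-time guarantee for all polynomial-size circuits from one binary label whose noise is generated obliviously to the wiring. Unlike the learners in [1, 2, 3, 12, 14, 15], ours is not gradient descent on a network.

We use several known ideas. Abstaining wherever the surviving candidates disagree, so that errors do not propagate, is due to Rivest and Sloan [16], whose teacher gives a separate lesson for each gate. Testing a guess for an internal wire against a weak leak is the principle of differential power analysis [11]. The decomposition in Lemma 7.2 follows [8]. Our hard instances adapt leakage-resilient pseudorandom functions [6], and their analysis follows [9].

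## 2 Notation and Preliminaries

We fix an integer $K\ge2$ and an odd integer $k=2h+1$. Asymptotic notation hides constants that depend on $K$ and $k$, and $d$ is always large enough in terms of these two. For an event $Y$, we write $\Pr_Y$ and $\mathbb E_Y$ for probability and expectation conditioned on $Y$.

### 2.1 Fourier Analysis

For $\mathbf u\in\{\pm1\}^d$ and $S\subseteq[d]$ let $\mathbf u^S=\prod_{i\in S}u_i$. These monomials are orthonormal under the uniform distribution. We use two facts from [13].

- (Hypercontractivity) If $p$ has degree at most $j$ and $s\ge2$, then $\|p\|_s\le (s-1)^{j/2}\|p\|_2$.
- The Fourier coefficient of the majority function $\mathrm{Maj}_k$ at $S$ depends only on $|S|$, and is non-zero if $|S|$ is odd.

For $k\ge3$ we denote by $\lambda\neq0$ the coefficient of $\mathrm{Maj}_k$ at sets of size $k-2$.

### 2.2 A One-Sided Test Function

**Lemma 2.1.** Let $h\ge1$. There is $\chi:\{\pm1\}^{2h}\to\mathbb R$ such that

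- $\chi(\mathbf v)=1$ if $\sum_l v_l=0$, and $\chi(\mathbf v)=0$ if $\sum_l v_l<0$;
- $\hat\chi(S)=0$ whenever $|S|<h$.

*Proof.* Let $H$ be the set of points with $\sum_l v_l>0$, that is, with fewer than $h$ negative coordinates. A non-zero multilinear polynomial of degree less than $h$ cannot vanish on $H$. To see this, write it in the variables $(1-v_l)/2$, take an inclusion-minimal monomial, and evaluate at the point that is negative exactly on that monomial.

Hence the evaluations at points of $H$ span the dual of this space of polynomials. In particular, there are numbers $a_{\mathbf v}$ with
$$\sum_{\mathbf v:\sum_l v_l=0}p(\mathbf v)+\sum_{\mathbf v\in H}a_{\mathbf v}p(\mathbf v)=0$$
for every $p$ of degree less than $h$. Set $\chi(\mathbf v)=a_{\mathbf v}$ on $H$. ∎

We fix one such $\chi$. Note that $\|\chi\|_\infty=O(1)$.

## 3 The Noisy Teacher Model

Let $\mathcal X=\{\pm1\}^n$ with $n\ge d$, and write $\mathbf u=(x_1,\dots,x_d)$. The input distribution $\mathcal D$ is any distribution under which $\mathbf u$ is uniform. The basic case is $n=d$. If there are further coordinates, they may have any law and may depend on $\mathbf u$.

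The teacher's brain is a sequence of layers $G^1,\dots,G^r:\mathcal X\to\{\pm1\}^w$. Each *neuron* $G^i_j$ is an arbitrary function of at most $K$ coordinates of $(\mathbf x,G^{i-1}(\mathbf x))$, or of $\mathbf x$ if $i=1$. The target is $f^*=G^r_1$, and the *size* is $N=n+rw$. Every polynomial-size Boolean circuit can be put in this form with $K=2$ and polynomial $N$.

### 3.1 Snippets

**Definition 3.1 (snippet).** Choose a uniform layer $i\in[r]$. Then choose $k$ independent *wires* $z_1,\dots,z_k$. Each is a uniform coordinate of $\mathbf u$ with probability $1/2$, and a uniform coordinate of $G^i$ otherwise. Finally choose independent uniform signs $\xi_1,\dots,\xi_k$. The resulting snippet is
$$t(\mathbf x)=\mathrm{Maj}_k\big(\xi_1z_1(\mathbf x),\dots,\xi_kz_k(\mathbf x)\big).$$

We draw $q$ independent snippets once, before learning starts, and define
$$P(\mathbf x)=\gamma\sum_{e=1}^q t_e(\mathbf x),\qquad \gamma=\frac1{\sqrt{4qN}}.$$
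With high probability $|P|\le1$ on all of $\mathcal X$ (Lemma 5.2).

### 3.2 Labels

**Definition 3.2 (response).** An *$\eta$-response* is a family of twice differentiable functions $\Phi_{\mathbf x}:\mathbb R\to[-1,1]$, indexed by $\mathbf x\in\mathcal X$, such that $0\le\Phi'_{\mathbf x}\le1$, $|\Phi''_{\mathbf x}|\le1$, and
$$\Phi'_{\mathbf x}(p)\ge\eta\quad\text{and}\quad f^*(\mathbf x)\Phi_{\mathbf x}(p)\ge\eta\qquad\text{for all }|p|\le2 .$$

The circuit, the distribution and the response may be chosen adversarially, provided that they are fixed before the snippets are drawn. None of them, and none of the snippets, is known to the learner. The learner knows the numerical parameters and receives i.i.d. pairs $(\mathbf x,y)$, where $\mathbf x\sim\mathcal D$, $y\in\{\pm1\}$ and
$$\mathbb E[y\mid\mathbf x]=m(\mathbf x):=\Phi_{\mathbf x}(P(\mathbf x)).$$

**Example 3.3 (a nearly perfect teacher).** For $\beta\ge1$ and $0<\rho\le1/4$, the model (1) is an $\eta$-response with $\eta=\rho\exp(-2\beta-1)$. If $|P|\le1$, then on every input the odds of a wrong label are $\exp(-2\beta)$, up to a factor of $\exp(\pm2\rho)$.

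**Example 3.4 (noiseless regression).** Suppose that the label is the real number $f^*(\mathbf x)+\rho P(\mathbf x)$. The learner can toss a coin whose mean is the $\tanh$ of this label. This reduces the problem to Example 3.3 with $\beta=1$.

## 4 Algorithm and Main Result

A *carrier* $c$ consists of distinct indices $i_1,\dots,i_{2h}\in[d]$ and signs $\xi_1,\dots,\xi_{2h}$. We associate with it a vector, a *tie set* and a *key*:
$$\mathbf v_c(\mathbf x)=(\xi_lx_{i_l})_{l=1}^{2h},\qquad T_c=\Big\{\mathbf x:\sum_l\xi_lx_{i_l}=0\Big\},\qquad R_c=\{i_1,\dots,i_{k-2}\}.$$
We use the parameters
$$\nu=\lceil N/\eta\rceil,\qquad \Gamma=\nu^{8K},\qquad \tau=\Gamma^{-3},\qquad \theta=\gamma\eta|\lambda|/4 .$$

The algorithm handles one region $Y\subseteq\mathcal X$ at a time. It keeps a list $L$ of Boolean functions and a set $Z\subseteq Y$ of inputs on which it trusts them. Let $\mathcal C(L)$ be the set of functions obtained by applying one $K$-ary Boolean gate to members of $L$, with repetitions allowed. For $V\subseteq\mathcal C(L)$, let $\mathrm{Dis}(V)$ be the set of points of $Z$ at which two members of $V$ differ. For $\phi\in\mathcal C(L)$ define
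$$\mathrm{score}_c(\phi)=-\mathbb E_Y\big[1_Z\cdot y\cdot\phi(\mathbf x)\cdot\chi\big(\phi(\mathbf x)\mathbf v_c(\mathbf x)\big)\big].$$
Each estimate below is an average over fresh examples.

**Algorithm 4.1 (one region).** The input is a region $Y$ and a pool $\mathcal P$ of carriers.

1. Set $L=\{x_1,\dots,x_n\}$ and $Z=Y$.
2. Perform $r$ rounds, each as follows.
   - Draw $\nu^6$ independent uniform carriers from $\mathcal P$.
   - For each drawn $c$, estimate $\mathrm{score}_c(\phi)$ to within $\gamma\tau$ for all $\phi\in\mathcal C(L)$. Let $V_c$ consist of the $\phi$ whose estimate is at most $3\gamma\tau$.
   - Estimate $\Pr_Y(\mathrm{Dis}(V_c))$ to within $1/\Gamma$. *Accept* $c$ if $V_c\ne\emptyset$ and this estimate is at most $2/\Gamma$.
   - At the end of the round, for each accepted $c$, add one member of $V_c$ to $L$ and delete $\mathrm{Dis}(V_c)$ from $Z$.
3. Estimate $\mathbb E_Y[1_Z\,y\,\phi]$ to within $\tau$ for all $\phi\in\mathcal C(L)$. Let $V$ consist of the $\phi$ whose estimate is within $2\tau$ of the largest one. Delete $\mathrm{Dis}(V)$ from $Z$. Return $L$, $Z$ and any $\phi\in V$.

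**Algorithm 4.2 (the learner).**

1. Estimate $\mathbb E[y\,\mathbf u^R]$ to within $\theta/4$ for every $R\subseteq[d]$ of size $k-2$. Let $\mathcal P$ consist of the carriers whose key has an estimate of absolute value at least $3\theta/4$.
2. Set $Y=\mathcal X$ and repeat the following. Estimate $\Pr(Y)$ to within $\epsilon/4$, and stop if the estimate is at most $3\epsilon/4$. Otherwise run Algorithm 4.1, set $\hat f=\phi$ on $Z$, and replace $Y$ by $Y\setminus Z$.
3. Set $\hat f=\bot$ ("abstain") on the remaining $Y$.

**Theorem 4.3 (Main).** Fix any circuit, distribution and $\eta$-response as in Section 3, and assume that
$$\lceil N/\eta\rceil^{160K}\le q\le d^{k/40}.$$
With probability at least $1-1/d$ over the snippets, the following holds for every $\epsilon\in[2^{-\sqrt d},1/2]$. Algorithm 4.2 uses $\mathrm{poly}(d,1/\epsilon)$ time and examples, and with probability at least $1-2^{-d/2}$:

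- $\hat f(\mathbf x)\in\{f^*(\mathbf x),\bot\}$ for every $\mathbf x\in\mathcal X$, and $\Pr_{\mathbf x\sim\mathcal D}(\hat f(\mathbf x)=\bot)\le\epsilon$.
- The first call to Algorithm 4.1 returns a set $Z$ with $\Pr(Z)\ge1-\eta/N$ and a list $L$ such that each neuron, or its negation, coincides on $Z$ with a member of $L$.

If $N\le d^a$ and $\eta\ge d^{-a}$, the hypothesis can be met with $k$ at most an absolute constant times $aK$. The depth enters only through $N$. The next theorem shows that $k$ must grow linearly with $a$.

**Theorem 4.4.** Assume that for some $\delta>0$ there is a polynomial-time generator $\{0,1\}^\kappa\to\{0,1\}^{6\kappa}$ whose output, for all large $\kappa$, cannot be distinguished from uniform with advantage $2^{-\kappa^\delta}$ by circuits of size $2^{\kappa^\delta}$. Then there is a constant $C$, depending only on the generator, with the following property.

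For every odd $k\ge1$ there is a distribution over circuits with $n=d$, $K=2$, fixed $r$ and $w$, and $N\le d^{Ck}$ that is hard to learn. Specifically, take any $q=\mathrm{poly}(d)$ snippets whose wire positions and signs are independent of the circuit, and any $\beta$ and $\rho$. No polynomial-time learner given labels (1) predicts $f^*$ at a fresh uniform point with probability greater than $1/2+2^{-d/2}$.

If every snippet takes all its wires from its layer, the same holds with $N\le d^C$, for every $k$.

For $k=1$ the function $P$ is linear in the neurons. Thus the non-linearity of the perturbation is essential.

## 5 Proof of Theorem 4.3: Reading Neurons from the Noise

The hypothesis on $q$ gives
$$d\le\nu,\qquad \Gamma^{20}\le q\le d^{k/40},\qquad 1/q\le\gamma\le\Gamma^{-10},\qquad k>40. \tag{2}$$

Call snippet $e$ a *probe* of the neuron $G^i_j$ if its first $2h$ wires were drawn from $\mathbf u$ and are distinct, and its last wire is $G^i_j$. The first $2h$ wires and signs form a carrier $c_e$. We call $g_e=\xi_kG^i_j$ the *content* of the probe. A snippet is a probe of a given neuron with probability at least $2^{-k-1}/N$. Conditioned on this, its carrier and its last sign are uniform and independent.

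For $b\in\{\pm1\}$ define
$$m_e^b(\mathbf x)=\Phi_{\mathbf x}\Big(\gamma b+\gamma\sum_{e'\ne e}t_{e'}(\mathbf x)\Big),\qquad D_e=m^{+1}_e-m^{-1}_e,\qquad \chi_c^b(\mathbf x)=\chi(b\,\mathbf v_c(\mathbf x)).$$
Thus $m_e^b$ is the mean label when snippet $e$ is frozen at $b$. It is independent of that snippet. If $|P|\le1$, then $D_e\ge2\gamma\eta$.

**Lemma 5.1.** For a probe $e$ with carrier $c$, and for $b\in\{\pm1\}$, we have pointwise
$$b\,(m_e^b-m)\,\chi_c^b=D_e\cdot1_{T_c\cap\{g_e\ne b\}} .$$

*Proof.* Let $s$ be the sum of the coordinates of $b\,\mathbf v_c(\mathbf x)$, which is an even integer. If $s<0$, then $\chi^b_c=0$. If $s>0$, then $t_e=b$ whatever the last wire is, so $m=m^b_e$. If $s=0$, then $\chi^b_c=1$ and $t_e=g_e$. In this case the left side is $0$ if $g_e=b$, and is $b(m^b_e-m_e^{-b})=D_e$ otherwise. ∎

The lemma says that the score of a candidate counts its mistakes on the tie set, apart from a term involving $m^b_e\chi^b_c$. The rest of the proof has three steps.

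1. Many probes of every neuron have their carriers in the pool (Lemma 5.2).
2. On any set that the algorithm might construct, most probes have a negligible extra term and many ties (Lemma 5.3).
3. Each round therefore recovers a new layer *exactly* on the trusted set (Lemma 5.4).

Call a probe *visible* if $|\mathbb E[m\,\mathbf u^{R_{c_e}}]|\ge\theta$.

**Lemma 5.2.** With probability at least $1-1/(2d)$ over the snippets, (i) $|P|\le1$ on $\mathcal X$, (ii) distinct probes have distinct carriers, and (iii) every neuron has at least $\lfloor q/\nu^2\rfloor$ visible probes.

Call $E\subseteq\mathcal X$ *simple* if its indicator is computed by at most $\Gamma^2$ gates of fan-in $K$. Call it *large* if $\Pr(E)\ge2^{-2\sqrt d}$. A probe $e$ is *faulty* on a large set $E$ if
$$\Pr\nolimits_E(T_{c_e})<2^{-k-2},\qquad\text{or}\qquad \big|\mathbb E_E[m_e^b\chi^b_{c_e}]\big|>\gamma\tau\ \text{ for some }b\in\{\pm1\}.$$

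**Lemma 5.3.** With probability at least $1-2^{-d}$ over the snippets, every large simple set has at most $14\Gamma^3$ faulty probes.

Both lemmas are proved in Section 8. Lemma 5.3 holds for all simple sets at once, so it applies to sets that depend on the snippets. From now on we fix snippets that satisfy both conclusions.

Suppose that the estimates in step 1 of Algorithm 4.2 are accurate. Then $\mathcal P$ contains the carrier of every visible probe, and every retained key satisfies $|\mathbb E[m\,\mathbf u^R]|\ge\theta/2$. By Bessel's inequality at most $4/\theta^2=O(qN/\eta^2)$ keys are retained. Each key belongs to $O(d)$ carriers, so
$$|\mathcal P|=O(q\nu^2)\le q\nu^3 . \tag{3}$$

**Lemma 5.4.** Suppose that $\Pr(Y)\ge2^{-\sqrt d-1}$, that $Y$ is computed by at most $\Gamma^2/2$ gates, and that all estimates are accurate. Then the output of Algorithm 4.1 is computed by $O(\nu^7\Gamma)$ additional gates. With probability at least $1-N\exp(-\nu/2)$ over the drawn carriers:

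- $\Pr_Y(Z)\ge1-1/\nu$, and $\phi=f^*$ on $Z$;
- each neuron, or its negation, coincides on $Z$ with a member of $L$.

We first deduce the theorem.

*Proof (of Theorem 4.3).* Algorithm 4.1 is called only when $\Pr(Y)\ge\epsilon/2\ge2^{-\sqrt d-1}$. Each successful call at least halves $\Pr(Y)$, so there are at most $\sqrt d+2$ calls. Hence $Y$ is always computed by $O(\sqrt d\,\nu^7\Gamma)\le\Gamma^2/2$ gates, and Lemma 5.4 applies to every call. When the loop stops, $\Pr(Y)\le\epsilon$ and $\hat f=f^*$ outside $Y$.

The algorithm makes $\mathrm{poly}(d)$ estimates. Each concerns an $O(1)$-bounded variable, has tolerance at least $\min(\epsilon/4,d^{-k})$, and is conditioned on an event of probability at least $\epsilon/2$. By rejection sampling and Hoeffding's inequality, $\mathrm{poly}(d,1/\epsilon)$ examples make all of them accurate, except with probability $2^{-d}$. We abort any run that exceeds these resource bounds. The total failure probability is at most $2^{-d}+(\sqrt d+2)N\exp(-\nu/2)\le2^{-d/2}$. ∎

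*Proof (of Lemma 5.4).* At all times $|L|\le n+r\nu^6\le2\nu^7$, so
$$|\mathcal C(L)|\le2^{2^K}(2\nu^7)^K\le\Gamma .$$
The list only grows, so all candidates ever considered take at most $\Gamma$ gates. Each of the at most $\nu^7+1$ deletions takes $O(\Gamma)$ more. This proves the size bound.

We prove by induction on $i$ that after round $i$, each neuron of $G^1,\dots,G^i$, or its negation, coincides on $Z$ with a member of $L$. Consider the start of round $i$ and fix a neuron $G^i_j$. By induction, or directly if $i=1$, each of $G^i_j$ and $-G^i_j$ coincides on $Z$ with a member of $\mathcal C(L)$.

Consider the sets
$$Z\cap\{\phi=b\}\quad\text{and}\quad Z\cap\{\phi\ne bG^i_j\},\qquad \phi\in\mathcal C(L),\ b\in\{\pm1\}.$$
There are at most $4\Gamma$ of them. They are simple, since the teacher's circuit adds at most $N$ gates. Call a probe of $G^i_j$ *useful* if it is visible and is not faulty on any large set in this collection. The number of useful probes is at least
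$$\lfloor q/\nu^2\rfloor-56\Gamma^4\ge q/(2\nu^2).$$
Their carriers are distinct, so by (3) they form at least a $1/(2\nu^5)$ fraction of $\mathcal P$. Usefulness is determined before the carriers of this round are drawn. Hence, except with probability $\exp(-\nu/2)$, the algorithm draws the carrier $c$ of a useful probe $e$.

Fix $\phi\in\mathcal C(L)$ and let $E_b=Z\cap\{\phi=b\}$. By Lemma 5.1,
$$\mathrm{score}_c(\phi)=-\sum_b b\,\mathbb E_Y[1_{E_b}m\chi_c^b]=\mathbb E_Y\big[D_e1_{Z\cap T_c\cap\{\phi\ne g_e\}}\big]-\sum_b b\,\mathbb E_Y[1_{E_b}m^b_e\chi^b_c].$$
If $E_b$ is large, its term in the last sum has absolute value at most $\gamma\tau\Pr_Y(E_b)$. Otherwise that term is $O(2^{-\sqrt d})\le\gamma\tau/2$. Therefore
$$\Big|\mathrm{score}_c(\phi)-\mathbb E_Y\big[D_e1_{Z\cap T_c\cap\{\phi\ne g_e\}}\big]\Big|\le2\gamma\tau. \tag{4}$$

Let $\phi^*\in\mathcal C(L)$ coincide with $g_e$ on $Z$. By (4) its estimated score is at most $3\gamma\tau$, so $\phi^*\in V_c$.

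Conversely, every $\phi\in V_c$ has score at most $4\gamma\tau$. Let $E=Z\cap\{\phi\ne g_e\}$. From (4) and $D_e\ge2\gamma\eta$ we get $\Pr_Y(E\cap T_c)\le3\tau/\eta$. If $\Pr_Y(E)>\Gamma^{-2}$, then $E$ is large, and since $e$ is useful,
$$\Pr\nolimits_Y(E\cap T_c)\ge2^{-k-2}\Gamma^{-2}>3\tau/\eta .$$
This is a contradiction, so $\Pr_Y(E)\le\Gamma^{-2}$.

A union bound over $V_c$ gives $\Pr_Y(\mathrm{Dis}(V_c))\le1/\Gamma$, so $c$ is accepted. The function added to $L$ agrees with $\phi^*$, and hence with $g_e=\pm G^i_j$, at every point of $Z\setminus\mathrm{Dis}(V_c)$. Other accepted carriers only enlarge $L$ and shrink $Z$, which preserves this property. A union bound over the neurons completes the induction. The deletions in step 2 have total conditional probability at most $3\nu^7/\Gamma$.

In step 3, some $\phi^*\in\mathcal C(L)$ coincides with $f^*$ on $Z$. Since $f^*m\ge\eta$, every $\phi$ satisfies
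$$\mathbb E_Y[1_Zy\phi^*]-\mathbb E_Y[1_Zy\phi]\ge2\eta\Pr\nolimits_Y(Z\cap\{\phi\ne f^*\}).$$
Hence $\phi^*\in V$. For $\phi\in V$ the left side is at most $4\tau$, so $\Pr_Y(\mathrm{Dis}(V))\le2\tau\Gamma/\eta$. After the last deletion, every member of $V$ equals $f^*$ on $Z$. In total we deleted conditional probability at most $3\nu^7/\Gamma+2\tau\Gamma/\eta\le1/\nu$. ∎

**Remark 5.5 (an anonymous brain dump).** The condition $f^*\Phi_{\mathbf x}\ge\eta$ was used only in step 3. Suppose instead that each example is labeled by one uniformly random snippet, whose identity is withheld. Multiply all label-dependent estimates by $q\gamma/4$. This simulates a response that equals $p/4$ on $[-2,2]$ and meets the other conditions with $\eta=1/4$. So all neurons are recovered in this setting too, on a set of probability at least $1-1/(4N)$.

## 6 Conclusion and Future Work

We showed that the mistakes of a generic imperfect teacher reveal its whole computation. This has three consequences.

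- **A single function can carry a hierarchy of polynomial depth.** By Example 3.4, the scalar function $f^*+\rho P$ guides the learner through all $r$ layers. This gives one form of the single-function hierarchy sought in [3].
- **Cryptographic hardness of learning is fragile.** Changing the odds of label noise by a factor of $1\pm1/\mathrm{poly}(d)$, in a way that ignores the wiring, can remove it.
- **The degree of the leak determines what it teaches.** For circuits of size $d^a$ and fan-in two, the threshold for the fan-in of the snippets is $\Theta(a)$, under the assumption of Theorem 4.4.

Our results have several limitations. The learner builds its circuit layer by layer from statistical queries, and we do not show that SGD on a standard architecture succeeds. The result of [3] is distribution-free and covers general hierarchies of polynomial thresholds, whereas we need a uniform block of input bits and neurons of bounded fan-in. Our exponents are very large and we have not tried to optimize them. Finally, the proof needs a smooth response and a sparse random network. It is open whether the theorem extends to the noiseless bit $\mathrm{sign}(P)$, or to dense random units.

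## 7 More Preliminaries

### 7.1 Random Carriers on a Large Set

In this subsection $E$ is a fixed large set, $c$ is a uniform carrier, and $\Delta=2\sqrt d$.

**Lemma 7.1.** For every $\psi:\mathcal X\to[-1,1]$ and $b\in\{\pm1\}$,
$$\mathbb E_c\big(\mathbb E_E[\psi\chi^b_c]\big)^2=O(d^{-h/2}).$$

*Proof.* Let $a_S=\mathbb E_E[\psi\,\mathbf u^S]$. Fix $j\le2h$ and let $p=\sum_{|S|=j}a_S\mathbf u^S$. By Jensen's inequality and hypercontractivity,
$$\|p\|_2^2=\mathbb E_E[\psi p]\le\big(\mathbb E_E|p|^\Delta\big)^{1/\Delta}\le\Pr(E)^{-1/\Delta}\|p\|_\Delta\le2\Delta^{j/2}\|p\|_2 .$$
Thus $\sum_{|S|=j}a_S^2\le4\Delta^j$. Now expand $\chi$ in the Fourier basis. The random signs of $c$ cancel the cross terms, so the quantity in the lemma is at most
$$\sum_{U\subseteq[2h],\,|U|\ge h}\hat\chi(U)^2\,\frac{4\Delta^{|U|}}{\binom d{|U|}}=O\big((\Delta/d)^h\big)=O(d^{-h/2}).\qquad∎$$

**Lemma 7.2.** $\Pr_c\big(\Pr_E(T_c)<2^{-k-2}\big)=O(d^{-h/2})$.

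*Proof.* Let $\mu$ be the law of $\mathbf u$ given $E$. Its density with respect to the uniform measure is at most $2^\Delta$. Let $\zeta=\frac12(1+2^{-k})^{1/k}$. We remove disjoint pieces from the cube until their total $\mu$-mass is at least $1/2$.

To form a piece, let $\mu'$ be $\mu$ conditioned on the points not yet removed. Its density is at most $2^{\Delta+1}$. Choose $I\subseteq[d]$ of maximal size, together with an assignment $\mathbf a$, such that $\mu'(\mathbf u_I=\mathbf a)\ge\zeta^{|I|}$. The empty set qualifies. The density bound gives $(2\zeta)^{|I|}\le2^{\Delta+1}$, so $|I|=O(\sqrt d)$. The piece consists of the remaining points with $\mathbf u_I=\mathbf a$.

Condition $\mu$ on this piece, and take $j$ coordinates outside $I$, where $1\le j\le k-1$. By the maximality of $I$, each assignment to them has probability less than $\zeta^j$. Hence each assignment has probability at least
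$$1-(2^j-1)\zeta^j\ge1-(1-2^{-j})(1+2^{-k})\ge2^{-k}.$$
If at most $h$ indices of $c$ lie in $I$, then some assignment to its other indices gives a tie. In that case $T_c$ has conditional probability at least $2^{-k}$ on the piece.

Otherwise call the piece *bad* for $c$. A given piece is bad with probability at most $2^{2h}(|I|/d)^{h+1}=O(d^{-h/2})$. By Markov's inequality, except with probability $O(d^{-h/2})$ the bad pieces have total mass at most $1/4$. The other pieces then have mass at least $1/4$, and so $\mu(T_c)\ge2^{-k-2}$. ∎

### 7.2 Entropy and Leakage

The average min-entropy of $S$ given $W$ is $\tilde H_\infty(S|W)=-\log_2\mathbb E_W\max_s\Pr(S=s|W)$. Revealing $\ell$ further bits lowers it by at most $\ell$ [5].

**Lemma 7.3 (leftover hashing [5]).** Let $S\in\mathbb F_2^{3\kappa}$ satisfy $\tilde H_\infty(S|W)\ge2\kappa$. Let $M$ be an independent uniform $\kappa\times3\kappa$ matrix over $\mathbb F_2$. Then $(W,M,MS)$ is within statistical distance $2^{-\kappa/2}$ of $(W,M,U)$, where $U$ is uniform and independent.

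**Lemma 7.4 (leakage simulation [9], with the correction in [17]).** Let $(X,\Lambda)$ be jointly distributed strings, with $\Lambda\in\{0,1\}^\ell$. For every $\alpha>0$ and every $s$ at least the length of $X$, there is a randomized circuit $\mathrm{Sim}$ of size $\mathrm{poly}(s,2^\ell,1/\alpha)$, with $\ell$ output bits, such that circuits of size $s$ distinguish $(X,\Lambda)$ from $(X,\mathrm{Sim}(X))$ with advantage at most $\alpha$.

## 8 Random Snippets and Proofs of Lemmas 5.2 and 5.3

For $J\subseteq[q]$ let $P_J=\gamma\sum_{e\notin J}t_e$. We write $\Phi(Q)$ for the function $\mathbf x\mapsto\Phi_{\mathbf x}(Q(\mathbf x))$, and similarly for $\Phi'(Q)$.

### 8.1 Proof of Lemma 5.2

For fixed $\mathbf x$, the values $t_e(\mathbf x)$ are independent uniform signs. Hoeffding's inequality gives $\Pr(|P(\mathbf x)|>1)\le2\exp(-2N)$. A union bound over the at most $2^N$ inputs shows that (i) fails with probability $2^{-\Omega(d)}$. Item (ii) fails with probability $O(q^2d^{-(k-1)})$.

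For (iii), write $m=\bar m_e+\frac12D_et_e$, where $\bar m_e=\frac12(m_e^{+1}+m_e^{-1})$. The function $\bar m_e$ is bounded by $1$ and is independent of snippet $e$. By Bessel's inequality, at most $\gamma^{-4}\le q^4$ sets $R$ satisfy $|\mathbb E[\bar m_e\mathbf u^R]|>\gamma^2$. The key of a probe is uniform. So, except with probability $O(q^5d^{-(k-2)})$,
$$|\mathbb E[\bar m_e\mathbf u^{R_{c_e}}]|\le\gamma^2\quad\text{for every probe }e. \tag{5}$$

Choose $\lfloor q/\nu^2\rfloor$ disjoint groups of $\nu^2$ snippets. Fix a group $J$ and a neuron, and condition on the snippets outside $J$. This fixes the function $W=\Phi'(P_J)\ge0$. For a probe $e\in J$ of the neuron, with carrier $(i_l,\xi_l)_l$, let
$$X_e=\mathrm{sign}(\lambda)\cdot\mathbb E_{\mathbf x}\Big[W\,t_e\prod_{l=1}^{k-2}\xi_lx_{i_l}\Big].$$
For fixed wires and fixed $\mathbf x$, the vector $(\xi_lz_l(\mathbf x))_{l\le k}$ is uniform. So the mean of $X_e$ over the signs is $|\lambda|\,\mathbb EW$. Also $X_e\le\mathbb EW$. It follows that $X_e\ge\frac{|\lambda|}2\mathbb EW$ with probability at least $|\lambda|/2$. Call such a probe *strong*.

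The snippets in $J$ are independent. The probability that none is a strong probe of the neuron is therefore at most
$$\big(1-|\lambda|2^{-k-2}/N\big)^{\nu^2}\le\exp(-\Omega(\nu)).$$
We take a union bound over all groups and neurons. By (2), the failure probabilities listed so far sum to at most $1/(2d)$.

It remains to check that a strong probe $e\in J$ is visible. By (i) we have $|P_J|\le2$, so $W\ge\eta$. The mean value theorem and $|\Phi''_{\mathbf x}|\le1$ give $|\frac12D_e-\gamma W|\le\gamma^2\nu^2$. Together with (5) and (2),
$$|\mathbb E[m\,\mathbf u^{R_{c_e}}]|\ge\frac{\gamma\eta|\lambda|}2-\gamma^2\nu^2-\gamma^2\ge\theta .\qquad∎$$

### 8.2 Proof of Lemma 5.3

There are at most $2^{O(\Gamma^2\log\Gamma)}\le2^{\Gamma^3}$ simple sets. Let $B=2\Gamma^3$ and fix a large set $E$. We show that each of the following three events has probability at most $2^{-B}$.

- At least $B$ probes have $\Pr_E(T_{c_e})<2^{-k-2}$.
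- At least $3B$ probes have $|\mathbb E_E[m_e^b\chi^b_{c_e}]|>\gamma\tau$. This is one event for each $b\in\{\pm1\}$.

The lemma follows, since $7B=14\Gamma^3$ and $3\cdot2^{\Gamma^3-B}\le2^{-d}$.

By independence and Lemma 7.2, the first event has probability at most $\big(q\cdot O(d^{-h/2})\big)^B\le2^{-B}$.

Now fix $b$. Independence is no longer available, because $m_e^b$ depends on all the other snippets. We restore it by linearizing and passing to a subset. Suppose that a set $J$ of $3B$ probes witnesses the event. Let $Q=P_J+\gamma b$, and define
$$\psi_0=\Phi(Q),\qquad \psi_{e'}=\Phi'(Q)\,t_{e'}\quad(e'\in J).$$
These functions are bounded by $1$. For $e\in J$, Taylor's theorem gives
$$\Big|m_e^b-\psi_0-\gamma\sum_{e'\in J\setminus\{e\}}\psi_{e'}\Big|\le\frac{\gamma^2|J|^2}2=O(\gamma\Gamma^{-4}).$$
The remainder thus contributes at most $\gamma\tau/2$ to $\mathbb E_E[m_e^b\chi^b_{c_e}]$. Hence for each $e\in J$ there is $\pi(e)\in\{0\}\cup(J\setminus\{e\})$ such that
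$$\big|\mathbb E_E[\psi_{\pi(e)}\chi^b_{c_e}]\big|>\frac{\gamma\tau}{2|J|}\ge\gamma^2\ge q^{-2}. \tag{6}$$

Form a graph on $J$ by joining $e$ to $\pi(e)$ whenever $\pi(e)\ne0$. Every subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore $3$-colorable. Hence there is $J'\subseteq J$ of size $B$ such that $\pi(e)\notin J'$ for all $e\in J'$.

Now fix any pair $J'\subseteq J\subseteq[q]$ of these sizes, and condition on all snippets outside $J'$. This fixes $\psi_0$ and the functions $\psi_{e'}$ with $e'\in J\setminus J'$. The snippets in $J'$ remain independent. Each of them must be a probe whose carrier satisfies (6) with one of these at most $q$ fixed functions. By Lemma 7.1 and Markov's inequality, each does so with probability $O(q^5d^{-h/2})$.

There are at most $q^{3B}$ pairs $(J,J')$, so the event has probability at most $\big(O(q^8d^{-h/2})\big)^B$. Since $q^8\le d^{k/5}$ and $h/2=(k-1)/4>k/5$, this is at most $2^{-B}$. ∎

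## 9 Hard Circuits and Proof of Theorem 4.4

Let $\mathrm{Gen}$ be the generator, and assume without loss of generality that $\delta\le1$. Let $\ell=d^{k+2}$, or $\ell=d^2$ if the snippets read no input wires. Let $\kappa=\lceil\ell^{2/\delta}\rceil$.

**The circuit.** Draw a uniform $s_0\in\mathbb F_2^{3\kappa}$ and independent uniform $\kappa\times3\kappa$ matrices $M_1,\dots,M_d$. On input $\mathbf x$, let $s_j$ be the left or right half of $\mathrm{Gen}(M_js_{j-1})$, according to $x_j$. Let $f^*(\mathbf x)$ be the first bit of $s_d$, written as a sign.

We implement step $j$ by a block of consecutive layers, called *stage $j$*, in which $M_j$ is hard-wired. The first layer holds $s_0$ as constant neurons. After padding, the shape of the circuit does not depend on $s_0$ or on the matrices. Its size is a fixed polynomial in $d$ and $\kappa$, which gives both claimed bounds on $N$.

**What the snippets leak.** Fix the wire positions and signs of the snippets. Every neuron of stage $j$ is a function of $(s_{j-1},M_j,x_j)$. Given this triple, the sum of the snippets whose layer lies in stage $j$ is a multilinear polynomial in $\mathbf x$ of degree at most $k$. If the snippets read no input wires, it is a constant. Its coefficients are multiples of $2^{-k}$ of absolute value at most $q$.

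Let $\Lambda(j,s_{j-1},M_j)$ list these coefficients for both values of $x_j$. This list is computable in polynomial time and fits in $\ell$ bits.

Fix a test point $\mathbf x^*$, and let $s_j$ now denote the states along $\mathbf x^*$. Let $\bar s_j$ be the unused half at step $j$, and define
$$W_j=\big(M_i,\ \bar s_i,\ \Lambda(i,s_{i-1},M_i)\big)_{i\le j}.$$
From $(W_{d-1},M_d)$ we can efficiently compute $f^*(\mathbf x)$ and $P(\mathbf x)$ for any $\mathbf x$ that first differs from $\mathbf x^*$ at a position $j\le d-1$. Indeed, the lists $\Lambda$ give the contributions of stages $1,\dots,j$. The later stages can be run from $\bar s_j$.

Let $T=\mathrm{poly}(d)$ bound the size of a circuit that maps $(W_{j-1},s_{j-1},M_j)$ to $(W_j,s_j)$.

**Claim.** For each $j\le d-1$ there is a pair $(W',S')$ with $\tilde H_\infty(S'|W')\ge2\kappa$ such that circuits of size $2^d-jT$ distinguish $(W_j,s_j)$ from $(W',S')$ with advantage at most $3j2^{-d}$.

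*Proof.* The case $j=0$ is immediate. Let $(W',S')$ be the pair for $j-1$. We may replace $(W_{j-1},s_{j-1})$ by this pair before applying step $j$, at a cost of $T$ in size and $3(j-1)2^{-d}$ in advantage. Up to the order of its entries, the result is $(X,\Lambda)$, where
$$X=(W',M_j,\mathrm{Gen}(M_jS')),\qquad\Lambda=\Lambda(j,S',M_j).$$
We make three further replacements, each costing advantage at most $2^{-d}$.

1. By Lemma 7.4 with $s=2^d$ and $\alpha=2^{-d}$, replace $\Lambda$ by $\mathrm{Sim}(X)$. The circuit $\mathrm{Sim}$ has size $2^{O(\ell)}$.
2. By Lemma 7.3, replace $M_jS'$ inside $X$ by an independent uniform seed.
3. Replace the output of $\mathrm{Gen}$ inside $X$ by a uniform string. This is allowed because the distinguisher and $\mathrm{Sim}$ together have size $2^{O(\ell)}\le2^{\ell^2}\le2^{\kappa^\delta}$.

Now the half selected by $x^*_j$ is uniform and independent of the rest of $X$. After the $\ell$ bits of $\mathrm{Sim}(X)$ are revealed, its average min-entropy is at least $3\kappa-\ell\ge2\kappa$. This gives the pair for $j$. ∎

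Apply the claim with $j=d-1$, and then apply replacements 2 and 3 to the last step, without revealing its leakage. We find that polynomial-size circuits predict $f^*(\mathbf x^*)$ from $(W_{d-1},M_d)$ with probability at most $1/2+3d2^{-d}$.

A polynomial-size sample contains a point that agrees with $\mathbf x^*$ on the first $d-1$ coordinates with probability at most $\mathrm{poly}(d)2^{-d}$. Outside this event, its labels can be generated from $(W_{d-1},M_d)$. The label probabilities take only polynomially many values, which we hard-wire to $d$ bits of precision. The learner therefore succeeds at $\mathbf x^*$ with probability at most $1/2+\mathrm{poly}(d)2^{-d}\le1/2+2^{-d/2}$. Averaging over $\mathbf x^*$ completes the proof. ∎
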